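# Maximum Likelihood Thresholds for Precision Matrix Estimation under Arbitrary Sign and Disconnectivity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When all partial correlations are constrained to be nonnegative (MTP₂), two observations suffice in every dimension for the Gaussian maximum likelihood estimator to exist. We ask how many are needed when each off-diagonal entry of the precision matrix is separately declared nonpositive, nonnegative, zero, or free. We attach to each such pattern on $p$ variables a combinatorial parameter $\beta$, defined by three deletion rules. We prove that the least sample size guaranteeing almost sure existence lies between $c\max\{\sqrt\beta,\ \beta/\log(2p)\}$ and $7\beta$, where $c>0$ is an absolute constant. This determines the threshold of every pattern up to a factor $O(\log p)$. It also identifies exactly which families of patterns have a bounded threshold: those in which every highly connected subgraph becomes MTP₂ after deleting boundedly many variables and changing the signs of others. Below our lower bound, the estimator fails to exist with probability arbitrarily close to one under distributions that satisfy the constraints. The results concern existence of the estimator, not its accuracy.

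**Keywords:** Maximum likelihood threshold, M-matrix, MTP₂ distributions, Signed graph, Graph rigidity.

## 1 Introduction

An unconstrained $p\times p$ precision matrix has no maximum likelihood estimator (MLE) until the sample size $n$ reaches $p$. Two kinds of prior knowledge remove this barrier. The first is a set of zeros, as in a Gaussian graphical model. The second is a set of signs: if all off-diagonal entries are nonpositive, the MLE exists almost surely for $n\ge2$ (Slawski and Hein, 2015; Lauritzen et al., 2019).

Ying et al. (2021) combine the two. They impose MTP₂ constraints together with a *disconnectivity set* of forced zeros, and they use the unpenalized MLE to choose their regularization weights. In applications, however, some signs are unknown or opposite to the rest. Which mixtures of signs and zeros keep the required sample size small?

Neither the number of parameters nor the number of exceptional signs answers this question. The MTP₂ model has as many parameters as the unconstrained one, and yet reversing one sign per row raises its threshold from two to at least a constant times $p/\log p$. Other patterns have arbitrarily many unknown signs and a bounded threshold (Section 5). Our contributions are as follows.

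- We define the *reduction width* $\beta$ of an arbitrary pattern of sign and disconnectivity constraints, and show that $7\beta$ observations suffice.
- We prove that a constant times $\beta/\log(2p)$ observations are necessary. Up to this logarithm, three explicit mechanisms account for all the savings that such constraints can provide.
- We prove a dimension-free lower bound of order $\sqrt\beta$. This gives a converse to the two-observation theorem, characterizing all families of patterns with a bounded threshold.

Section 2 formulates the problem and reviews earlier work. Section 3 defines the reduction width, Section 4 states the results, and Section 5 gives examples. Section 6 concludes, and Appendix A contains the proofs.

**Notation:** The rows of a matrix $X$ are $x_i$, and $X_A$ is the submatrix of rows indexed by $A$. Coordinate vectors are $e_i$. For a graph $G$, $G[A]$ is an induced subgraph, and $G-Z$ is obtained by deleting the vertices or edges in $Z$. The space $\mathcal L_G$ consists of the symmetric matrices supported on the diagonal and the edges of $G$. Logarithms are natural.

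## 2 Problem Formulation and Related Work

### 2.1 Problem Formulation

A *pattern* $\Gamma$ consists of $p$ vertices and two sets $E_-,E_+$ of unordered pairs of distinct vertices. It defines the closed convex cone

$$
\mathcal C(\Gamma)=\{\Theta\succeq0:\ \text{for } i\ne j,\ \ \Theta_{ij}<0\Rightarrow ij\in E_-,\ \ \Theta_{ij}>0\Rightarrow ij\in E_+\}.
$$

Pairs in both sets are *free*, and pairs in neither form the disconnectivity set. Let the columns of $X\in\mathbb R^{p\times n}$ be independent observations of a nondegenerate zero-mean Gaussian vector, and let $S=XX^\top/n$. The MLE solves

$$
\min_{\Theta\in\mathcal C(\Gamma),\ \Theta\succ0}\ -\log\det\Theta+\operatorname{tr}(S\Theta). \tag{1}
$$

The *maximum likelihood threshold* $\operatorname{mlt}(\Gamma)$ is the least $n\geq 1$ for which (1) has a minimizer for Lebesgue almost every $X$. We use the following standard criterion.

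**Lemma 2.1.** *Problem (1) has a minimizer if and only if no nonzero $\Omega\in\mathcal C(\Gamma)$ satisfies $\Omega X=0$.*

If a penalty $\sum_{i\ne j}\lambda_{ij}|\Theta_{ij}|$ with $\lambda_{ij}\ge0$ is added, the same proof gives the same criterion with $\Omega$ also required to vanish on the penalized pairs. Our threshold bounds therefore cover weighted $\ell_1$ formulations, by treating the penalized pairs as disconnected.

### 2.2 Related Work

Thresholds have mostly been studied for ordinary graphical models, where $E_-=E_+$; see Bernstein (2026) for a survey. Known bounds use clique number and treewidth (Buhl, 1993), connectivity and degeneracy (Ben-David, 2015), and generic completion rank (Uhler, 2012; Gross and Sullivant, 2018). Blekherman and Sinn (2019) showed that $K_{m,m}$ has a threshold of order $\sqrt m$. Bernstein et al. (2021) obtained lower bounds from globally rigid subgraphs, which Villányi's (2023) theorem supplies in highly connected graphs. These lower bounds do not control the signs of $\Omega$. They cannot carry over unchanged, since the MTP₂ pattern is a complete graph.

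For sign constraints, the closest results are the two-observation theorems cited above. Arav et al. (2013) study the inertias of symmetric matrices described by a signed graph. With disconnectivity constraints, a single matrix of large nullity does not bound the threshold, because the kernels must fill an open set of data matrices. Achieving this with prescribed signs is the main difficulty of this paper. Techniques borrowed from rigidity theory and graph theory are credited where they are used.

## 3 Proposed Reduction Procedure

### 3.1 Parity and Light Edge Sets

Degrees, cuts, connectivity and bipartiteness refer to the simple graph with edge set $E_-\cup E_+$. A *subpattern* is obtained by deleting vertices and edges. After padding with zeros, its cone is contained in $\mathcal C(\Gamma)$.

To keep track of signs, regard each pair in $E_-$ as an *even* edge and each pair in $E_+$ as an *odd* edge. A path or cycle is odd if it contains an odd number of odd edges. In particular, a free pair is an odd cycle of length two.

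*Switching* a vertex exchanges the parities of its edges. This corresponds to negating one variable, so it preserves the threshold. A pattern is *balanced* if it has no odd cycle. Equivalently, switching can make all its edges even (Harary, 1953), which turns its constraints into MTP₂ constraints with a disconnectivity set.

An edge set is *$k$-light* if it has at most $k^2$ edges and at most $k$ of them meet any one vertex.

### 3.2 The Reduction Width

Fix an integer $k\ge1$ and start from $G=\Gamma$. In each step, choose a set $Z$ of at most $k$ vertices and apply one of the following rules. The vertices of $Z$ stay in $G$, and $Z$ may change from step to step.

- **(R1)** Delete the vertices of a balanced component of $G-Z$.
- **(R2)** If the edges between the two parts of a partition of $V(G)\setminus Z$ form a $k$-light set, delete these edges.
- **(R3)** Delete the vertices of a component of $G-Z$ that has at most $k^2$ vertices and can be made bipartite by removing a $k$-light edge set.

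**Definition 3.1.** The *reduction width* $\beta(\Gamma)$ is the least $k\ge1$ for which some sequence of steps deletes all vertices.

Rule (R1) is the mechanism behind total positivity. The other two rules ignore signs, but they interact with (R1): deleting a cut can expose a balanced component, and deleting that component can expose a new cut.

## 4 Theoretical Results

### 4.1 Characterization of the Threshold

**Theorem 4.1.** *There is an absolute constant $c>0$ such that every pattern $\Gamma$ on $p$ vertices, with $\beta=\beta(\Gamma)$, satisfies*

$$
c\max\Big\{\sqrt\beta,\ \frac{\beta}{\log(2p)}\Big\}<\operatorname{mlt}(\Gamma)\le7\beta. \tag{2}
$$

*Moreover, suppose that $n\ge1$ is at most the left side of (2). Then for every $\eta>0$ there is a positive definite $\Theta\in\mathcal C(\Gamma)$ such that, with $n$ observations from $\mathcal N(0,\Theta^{-1})$, Problem (1) has no minimizer with probability at least $1-\eta$.*

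The patterns with a bounded threshold can also be described by what they exclude. Call a pattern *$K$-frustrated* if it remains unbalanced after any set of at most $K$ vertices is deleted. Let $\varphi(\Gamma)$ be the largest $K\ge1$ for which $\Gamma$ has a $K$-connected, $K$-frustrated subpattern, and let $\varphi(\Gamma)=0$ if there is none.

**Corollary 4.2.** *For an absolute constant $c'>0$,*

$$c'\sqrt{\varphi(\Gamma)}\le\operatorname{mlt}(\Gamma)\le56\,(\varphi(\Gamma)+1).$$

*Hence, on any family of patterns, $\operatorname{mlt}$, $\beta$ and $\varphi$ are either all bounded or all unbounded.*

For two observations the criterion is exact.

**Corollary 4.3.** *We have $\operatorname{mlt}(\Gamma)\le2$ if and only if $\Gamma$ has no odd cycle of length at least three.*

### 4.2 Obstructions to Existence

We say that $\Gamma$ has an *obstruction of order $n$* if there are a subpattern $H$ and a nonzero $\Omega\in\mathcal C(H)$ with two properties. The kernel of $\Omega$ in $\mathbb R^{V(H)}$ has dimension $n$. Every $n$-dimensional subspace close enough to this kernel is annihilated by some nonzero member of $\mathcal C(H)$. By Lemma 2.1, an obstruction of order $n$ gives $\operatorname{mlt}(\Gamma)>n$.

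A *$K$-separation* of a graph is a partition $(U_1,Z,U_2)$ of its vertices such that $U_1,U_2\ne\emptyset$, $|Z|\le K$, and the edges between $U_1$ and $U_2$ form a $K$-light set. A graph without one is *$K$-robust*. A pattern $H$ is a *$K$-nucleus* if:

1. it is $K$-robust and has more than $3K$ vertices;
2. it is $K$-frustrated;
3. either $|V(H)|>K^2$, or $H-Z-F$ is nonbipartite for every vertex set $Z$ with $|Z|\le K$ and every $K$-light edge set $F$.

By property 1, a $K$-nucleus is $(K+1)$-connected. Taking $U_1$ to be a single vertex shows that all its degrees exceed $2K$.

The lower bounds follow from three propositions.

**Proposition 4.4.** *If $K\ge1$ is an integer and $\beta(\Gamma)>8K$, then $\Gamma$ has a subpattern that is a $K$-nucleus.*

**Proposition 4.5.** *Let $n\ge2$ and $K\ge120n^2$. Every $K$-connected, $K$-frustrated pattern has an obstruction of order $n$.*

**Proposition 4.6.** *Let $H$ be a $K$-nucleus on at most $p$ vertices. Put $L=\lfloor K/3\rfloor$ and $M=\lfloor L/(400\log(2p))\rfloor$. If $M\ge4$, then $H$ has an obstruction of order at least $\lfloor M/4\rfloor/12$.*

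## 5 Examples

**Total positivity.** MTP₂ constraints with any disconnectivity set have $\beta=1$, by (R1) with $Z=\emptyset$.

**Sectors.** Suppose that the variables are divided into sectors, with MTP₂ constraints inside each. Edges between sectors may have any sign, or be free. If each sector meets at most $s\ge1$ such edges and each variable at most $d$, then (R2) and (R1) give $\operatorname{mlt}\le7\max\{d,\lceil\sqrt s\rceil\}$. The number and the sizes of the sectors play no role.

**One reversed sign per row.** Let $p$ be even, let $E_+$ be a perfect matching, and let $E_-$ contain all other pairs. Suppose that $3k+3\le p$ and $|Z|\le k$. Then $\Gamma-Z$ is a complete graph containing an odd triangle, and every partition of its vertices into two parts has a part of size at least $k+2$. No rule can delete anything, so $\beta\ge(p-2)/3$. The threshold is therefore at least a constant times $p/\log p$.

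**Sharpness of Corollary 4.2.** With all edges free, $K_p$ has $\varphi=p-2$ and threshold $p$. The graph $K_{m,m}$ has $\varphi=m-1$, and (R3) gives $\beta\le\lceil\sqrt{2m}\rceil$. Thus neither exponent in the corollary can be improved.

## 6 Conclusions

We have determined, up to a factor $O(\log p)$, how many observations the Gaussian MLE needs in order to exist under arbitrary sign and disconnectivity constraints. We have also characterized the families for which this number is bounded. In those families, every highly connected part is totally positive up to sign changes and boundedly many variables. We have not optimized the constants. The paper leaves open whether the logarithm in (2) can be removed for all patterns, and how efficiently $\beta$ can be approximated.

## A Proofs

### A.1 Proofs of Lemma 2.1 and the Upper Bound

*Proof of Lemma 2.1.* If such an $\Omega$ exists, the objective tends to $-\infty$ along $I+t\Omega$. Otherwise, compactness gives $\varepsilon>0$ with $\operatorname{tr}(S\Theta)\ge\varepsilon\operatorname{tr}\Theta$ on $\mathcal C(\Gamma)$. The sublevel sets of the objective are then compact sets of positive definite matrices. ∎

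**Lemma A.1.** *Let $\mathcal L$ be a linear space of $u\times u$ matrices, all symmetric or all skew-symmetric, with $\dim\mathcal L\le2k^2$. Suppose that they are supported on a common set of positions with at most $k+1$ in each row. Then for almost every $X\in\mathbb R^{u\times6k}$, no nonzero $\Lambda\in\mathcal L$ satisfies $X^\top\Lambda X=0$.*

*Proof.* A symmetric or skew-symmetric matrix of rank $r\ge1$ has an invertible principal $r\times r$ submatrix, and it is determined by the corresponding $r$ rows. The rank-$r$ members of $\mathcal L$ thus form a semialgebraic set of dimension at most $\min\{r(k+1),2k^2\}$.

Fix such a $\Lambda$, and write $X=[X_1\ X_2]$ with $h=3k$ columns in each block. The matrices $X_1$ for which $X_1^\top\Lambda$ has rank $\rho$ form a set of codimension $(h-\rho)(r-\rho)$. For each of them, $X_1^\top\Lambda X_2=0$ imposes $\rho h$ independent linear conditions on $X_2$. With $r'=\min\{r,h\}$ we have $\rho\le r'$ and

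$$
(h-\rho)(r-\rho)+\rho h\ \ge\ hr'-\rho(r'-\rho)\ \ge\ \tfrac34hr'\ >\ \min\{r(k+1),2k^2\}.
$$

So the set of pairs $(\Lambda,X)$ with $\operatorname{rank}\Lambda=r$ and $X^\top\Lambda X=0$ has dimension less than $6ku$. Its projection to the space of matrices $X$ is a null set. ∎

*Proof of the upper bound.* Fix a sequence of steps that empties $\Gamma$ with $k=\beta$. Let $n=7k$, and let $X$ have independent standard Gaussian entries. We show that, almost surely, every $\Omega\in\mathcal C(\Gamma)$ with $\Omega X=0$ is supported on the current pattern $G$ after each step. It then follows that $\Omega=0$.

Consider a step that uses the set $Z$. Choose, as a measurable function of $X_Z$, a matrix $N$ with $6k$ orthonormal columns and $X_ZN=0$. The matrix $X'=XN$ vanishes on $Z$, has independent standard Gaussian rows elsewhere, and satisfies $\Omega X'=0$.

For (R1), let $A$ be the component, so that $\Omega_{AA}X'_A=0$. After switching, $\Omega_{AA}$ has nonpositive off-diagonal entries. Suppose that it has a nonzero irreducible diagonal block, indexed by $A'$. By the Perron–Frobenius theorem, the kernel of this block has dimension at most $\min\{1,|A'|-1\}$. But $X'_{A'}$ has rank at least $\min\{2,|A'|\}$, a contradiction. Hence $\Omega_{AA}=0$, and the rows of $\Omega$ indexed by $A$ vanish because $\Omega\succeq0$.

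For (R2), index the two parts by 1 and 2. Then

$$
\Omega_{11}X_1'+\Omega_{12}X_2'=0,\qquad \Omega_{21}X_1'+\Omega_{22}X_2'=0. \tag{3}
$$

So $X_1'^\top\Omega_{12}X_2'$ is symmetric. Equivalently, the skew-symmetric matrix $\Lambda$ with off-diagonal blocks $\Omega_{12}$ and $-\Omega_{21}$, and zeros elsewhere, satisfies $X'^\top\Lambda X'=0$. Lemma A.1 gives $\Omega_{12}=0$.

For (R3), split the component into two parts whose internal edges form a $k$-light set. Equations (3) hold again. As in Bolker and Roth (1980), they imply $X_1'^\top\Omega_{11}X_1'=X_2'^\top\Omega_{22}X_2'$. Lemma A.1 gives $\operatorname{diag}(\Omega_{11},-\Omega_{22})=0$. The diagonal of $\Omega$ thus vanishes on the component, and so do the corresponding rows. ∎

### A.2 Proof of Proposition 4.4

We isolate a well-connected subgraph with a small boundary, in the spirit of Mader (1972) and Penev et al. (2016).

Apply the rules with $k=8K$ until nothing more can be deleted. The remaining pattern $G$ is nonempty. Its degrees exceed $8K$, since otherwise (R1) would delete a single vertex, with $Z$ its neighborhood.

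For $v\in W\subseteq V(G)$, let $o_W(v)$ be the number of neighbors of $v$ outside $W$, and put

$$\Psi(W)=\sum_{v\in W}\min\{2K,o_W(v)\}.$$

Call $W$ *admissible* if $\Psi(W)\le6K^2$ and $|W|>3K$. The set $V(G)$ is admissible. Let $W$ be a minimal admissible set, and let $H=G[W]$.

Put $B=\{v\in W:o_W(v)\ge2K\}$ and $A=W\setminus B$. Then $|B|\le3K$, so $A$ is nonempty. Each vertex of $A$ has more than $6K$ neighbors in $W$. Hence $|W|>6K$ and $|A|>3K$.

*Property 1.* Suppose that $(U_1,Z,U_2)$ is a $K$-separation of $H$. Each vertex of $U_1$ has at most $2K$ neighbors in $Z\cup U_2$. If $U_1\subseteq B$, removing $U_1$ from $W$ removes $2K|U_1|$ from $\Psi$ and adds at most that amount. Then $W\setminus U_1$ is admissible, contradicting minimality.

So $U_1$ meets $A$, and by symmetry so does $U_2$. Each set $W_i=U_i\cup Z$ therefore has more than $5K$ vertices. Accounting for the cut edges and for the two copies of $Z$,

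$$\Psi(W_1)+\Psi(W_2)\le\Psi(W)+2K^2+4K|Z|\le12K^2.$$

One of $W_1,W_2$ is admissible, which is again a contradiction.

*Properties 2 and 3.* At most $6K^2$ edges join $A$ to $V(G)\setminus W$, and fewer than $2K$ of them meet any vertex of $A$. Let $B'$ be the set of vertices outside $W$ that meet more than $8K$ of them. Then $|B'|<K$. In $G-(B\cup B')$, the edges leaving $A$ form a $k$-light cut. This cut is empty, because (R2) cannot delete anything.

Now let $|Z|\le K$. The nonempty set $A\setminus Z$ is a union of components of $G-(B\cup B'\cup Z)$, and $|B\cup B'\cup Z|\le k$. If $H-Z$ were balanced, (R1) would delete one of these components. If $|W|\le K^2$ and $H-Z-F$ were bipartite for a $K$-light set $F$, then (R3) would. ∎

### A.3 Proof of Proposition 4.5

We use five published results.

- **(F1)** A graph of average degree at least $4\kappa$ has a $\kappa$-connected subgraph (Mader, 1972).
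- **(F2)** In a $10\ell$-connected graph, any $\ell$ disjoint pairs of vertices can be joined by $\ell$ vertex-disjoint paths (Thomas and Wollan, 2005).
- **(F3)** A *$U$-path* is a path of positive length that meets the vertex set $U$ exactly in its ends. A graph with even and odd edges has either $\ell$ vertex-disjoint odd $U$-paths, or a set of at most $2\ell-2$ vertices meeting all odd $U$-paths (Chudnovsky et al., 2006, with the group $\mathbb Z_2$).
- **(F4)** Every $d(d+1)$-connected graph is generically globally rigid in $\mathbb R^d$ (Villányi, 2023).
- **(F5)** Suppose that $H$ has at least $d+2$ vertices and is generically globally rigid in $\mathbb R^d$. If $P\in\mathbb R^{V(H)\times d}$ has algebraically independent entries, then some matrix in $\mathcal L_H$ has kernel equal to the column space of $[\mathbf 1\ P]$ (Gortler et al., 2010).

The matrix in (F5) may be indefinite and may have the wrong signs. The next lemma corrects both defects. Its sequential parametrization follows Lovász et al. (1989) and Connelly et al. (2020), and the paths are what allow us to prescribe signs.

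**Lemma A.2.** *Let $n\ge2$, and let $H$ be an $n(n-1)$-connected pattern with an independent set $T=\{1,\dots,n\}$. Suppose that every two vertices of $T$ are joined by an even path and an odd path, and that the interiors of all these paths are disjoint from each other and from $T$. Then $H$ has an obstruction of order $n$.*

*Proof.* Let $R=V(H)\setminus T$. For $\Omega\in\mathcal L_H$, write $A=\Omega_{RR}$ and $B=\Omega_{RT}=[b_1,\dots,b_n]$. For $c<a$ in $T$, let $v_{ac}\in R$ be the neighbor of $a$ on the even path to $c$. Call the entry $b_a(v_{ac})$ a *pivot*. Let $\theta$ list all other entries of $A$ and $B$ that lie on the diagonal or on edges.

*A rational parametrization.* Given $\theta$, determine the pivots of $b_2,\dots,b_n$ in turn from the linear equations

$$b_a^\top A^{-1}b_c=0\qquad(c<a). \tag{4}$$

At stage $a$, the coefficient matrix is $J_a=[(A^{-1}b_c)(v_{ac'})]_{c,c'<a}$. On the open set where $A$ and all $J_a$ are invertible, this defines a rational map $\Phi(\theta)=-A^{-1}B$. By (4), the matrix

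$$
\Omega(\theta)=\begin{pmatrix}B^\top A^{-1}B&B^\top\\ B&A\end{pmatrix}
$$

belongs to $\mathcal L_H$. Its kernel is the column space of $\binom{I}{\Phi(\theta)}$, and it is positive semidefinite whenever $A\succ0$.

*The map $\Phi$ is a submersion on a dense open set.* Let $X\in\mathbb R^{V(H)\times n}$ have algebraically independent entries. Write $X=D[\mathbf 1\ P]$ with $D$ diagonal. By (F4), (F5) and congruence with $D^{-1}$, some $\Omega\in\mathcal L_H$ has the column space of $X$ as its kernel.

Put $F=X_RX_T^{-1}$, so that the blocks of this $\Omega$ satisfy $B=-AF$. If $Az=0$, then $(0,z)\in\ker\Omega$, which forces $z=0$. So $A$ is invertible. Also $B^\top A^{-1}B=\Omega_{TT}$ is diagonal, so (4) holds. Each $J_a$ is invertible, since up to transposition it is a square submatrix of the generic matrix $-F$. Thus $F$ lies in the image of $\Phi$.

The image therefore has full measure. By Sard's theorem, the Jacobian of $\Phi$ has full row rank somewhere. Since $\Phi$ is rational, it has full row rank on a dense open set.

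*A point with the required signs.* Give $A$ the diagonal value 3. Give each path edge the value $-1$ if it is even and $+1$ if it is odd, and give all other edges the value 0. Then $A\succ0$, and the interior of each path indexes a separate tridiagonal block of $A$.

The corner entry of the inverse of such a block is the product of its negated superdiagonal entries, divided by its determinant. Hence $b_a^\top A^{-1}b_c$ is the sum of a positive term from the even path and a negative term from the odd path. Multiplying the pivot $b_a(v_{ac})$ by a suitable positive number makes the sum zero, without affecting the other equations. At the resulting point $\theta_0$, every $J_a$ is diagonal and invertible.

Near $\theta_0$, we still have $A\succ0$, and all path entries keep their signs. Consider the nearby points at which every other edge entry is nonzero with an allowed sign. They form a nonempty open set on which $\Omega(\theta)\in\mathcal C(H)$. This set contains a point where $\Phi$ is a submersion, and at that point $\Omega(\theta)$ is an obstruction. ∎

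*Proof of Proposition 4.5.* Let $H$ be the pattern and $\ell=\binom n2$. We attach odd paths to a dense balanced subgraph, as in Geelen et al. (2009). A random switching shows that we may assume at least half of the adjacent pairs carry an even edge. By (F1), there is a $15n^2$-connected subgraph $H_0$ consisting of even edges. Put $U=V(H_0)$.

Suppose that a set $Z$ with $|Z|\le2\ell-2$ meets every odd $U$-path. The pattern $H-Z$ is 2-connected and contains an odd cycle $C$. If $C$ has at least two vertices in $U$, it splits into $U$-paths, one of which is odd. Otherwise, $H-Z$ has two disjoint paths from $U\setminus Z$ to $C$, and one of them can be taken trivial if $C$ meets $U$. Together with the two arcs of $C$, they give $U$-paths of both parities. Both cases contradict the choice of $Z$. By (F3), there are $\ell$ disjoint odd $U$-paths.

Choose a set $T\subset U$ of $n$ vertices that avoids the ends of these paths, and assign one path to each pair $\{a,c\}\subseteq T$. For each pair, choose two neighbors $u,u'$ of $a$ and two neighbors $v,v'$ of $c$ in $H_0$. The degrees in $H_0$ allow all $4\ell$ neighbors to be distinct, and to avoid $T$ and the ends of the paths.

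The graph $H_0-T$ is $30\ell$-connected. By (F2), it has disjoint paths that join, for every pair, $u$ to $v$, $u'$ to one end of the assigned odd path, and $v'$ to its other end. This gives the paths required by Lemma A.2.

Finally, delete the edges inside $T$. The resulting graph is $(K-n)$-connected, because $H-T$ is and each vertex of $T$ has at least $K-n$ neighbors outside $T$. Lemma A.2 applies. ∎

### A.4 Proof of Proposition 4.6

We partition the vertices into well-connected classes, merge classes along paths of a chosen parity, and perturb the resulting matrix.

Call $X\in\mathbb R^{V(H)\times n}$ *rigid* if it has rank $n$, and if $XY^\top+YX^\top$ vanishes entirely whenever it vanishes on the diagonal and the edges of $H$. For $X$ of rank $n$, the solutions of $XY^\top+YX^\top=0$ are the matrices $Y=XT$ with $T$ skew-symmetric, a space of dimension $\binom n2$. Rigidity is therefore a maximal-rank condition, and it is open.

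Rigidity is preserved when rows are multiplied by nonzero numbers. It also passes from $X$ to $XG$ for any $G$ of full column rank, as one sees by replacing $Y$ with $YG^\top$.

**Lemma A.3.** *Suppose that a nonzero $\Omega\in\mathcal C(H)$ is nonzero on every edge, and that its kernel is the column space of a rigid $X\in\mathbb R^{V(H)\times n}$. Then $\Omega$ is an obstruction of order $n$.*

*Proof.* Consider the map $\Lambda\mapsto\Lambda X'$ on $\mathcal L_H$. For rigid $X'$, the kernel of its adjoint has dimension $\binom n2$. The map thus has constant rank near $X$, and its kernel varies continuously. So every $X'$ near $X$ is annihilated by some $\Omega'\in\mathcal L_H$ near $\Omega$. This matrix has the same edge signs as $\Omega$. It has $|V(H)|-n$ positive eigenvalues and $n$ zero eigenvalues, so it lies in $\mathcal C(H)$. ∎

Write $\operatorname{comp}(U)$ for the number of components of the subgraph induced by $U$. The next lemma adapts the sampling in rounds of Censor-Hillel et al. (2014).

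**Lemma A.4.** *Let $D$ be an $L$-robust graph with at most $2p$ vertices and minimum degree at least $L$. Let $U$ contain each vertex independently with probability $q\ge200\log(2p)/L$. Then $\mathbb E\operatorname{comp}(U)\le1+2(2p)^{-6}$.*

*Proof.* Sample in independent rounds, each of rate $1/L$. After $\lceil8\log(2p)\rceil$ rounds, every vertex has a sampled neighbor, except with probability at most $(2p)^{-7}$. From then on, adding vertices cannot increase the number of components.

Suppose that the current set $U$ has this property and has at least two components. Let $C$ be one of them. Partition the vertices of $D$ into $U_1$, $Z$ and $U_2$, according to whether their sampled neighbors lie only in $C$, in both $C$ and $U\setminus C$, or only in $U\setminus C$. Then $C\subseteq U_1$ and $U\setminus C\subseteq U_2$, and no edge between $U_1$ and $U_2$ meets $U$.

Let $F$ be a maximal set of edges between $U_1$ and $U_2$ with maximum degree at most $L$. Let $Z'$ be the set of vertices of degree exactly $L$ in $F$. If $|Z|\le L/2$ and $|F|\le L^2/4$, then $|Z'|\le L/2$. By maximality of $F$, the partition $(U_1\setminus Z',Z\cup Z',U_2\setminus Z')$ is then an $L$-separation, which is impossible. Two cases remain.

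- If $|Z|>L/2$, the next round selects a vertex of $Z$ with probability at least $1-e^{-1/2}$.
- If $|F|>L^2/4$, let $\xi$ count the edges of $F$ with both ends selected in the next round. Then $\mu=\mathbb E\xi>1/4$ and $\mathbb E\xi^2\le\mu^2+3\mu$, so $\Pr(\xi>0)\ge1/13$.

In either case, $C$ merges with another component with probability at least $1/13$. Each round therefore multiplies the expectation of $\operatorname{comp}(U)-1$ by at most $25/26$.

Run $\lceil182\log(2p)\rceil$ further rounds. The total rate is at most $q$, and one last independent round raises it to $q$. The initial failure event and the remaining excess each contribute at most $(2p)^{-6}$ to the expectation. ∎

*Proof of Proposition 4.6.*

**Step 1: The double cover.** Let $D$ have the vertices $(v,0)$ and $(v,1)$ for $v\in V(H)$, with $(u,0)$ adjacent to $(v,1)$ when $uv$ is an edge. We claim that one of two cases holds.

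- *Case I.* The graph $D$ is $L$-robust. In this case put $H'=H$.
- *Case II.* The graph $H$ has a bipartite $L$-robust subgraph $H'$ that omits at most $L$ vertices, has minimum degree at least $L$, and has more than $8L^2$ vertices.

Suppose that $(U_1,Z,U_2)$ is an $L$-separation of $D$. Project $Z$ and the cut edges to sets $\bar Z$ and $\bar F$ in $H$. Then $|\bar Z|\le L$, and $\bar F$ has at most $L^2$ edges and degrees at most $2L$. Put $H'=H-\bar Z-\bar F$.

The vertices of $H'$ fall into three groups: those with both lifts in $U_1$, those with both lifts in $U_2$, and those with one lift in each. No edge of $H'$ joins different groups, so by $K$-robustness only one group is nonempty. If it were the first, any vertex of $U_2$ would have degree at most $2L$, which is too small. The second is excluded in the same way. So only the third group occurs, and the side containing $(v,0)$ defines a bipartition of $H'$.

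Property 3 of a nucleus now gives $|V(H')|>K^2-L\ge8L^2$. The degrees in $H'$ exceed $2K-3L\ge L$. An $L$-separation of $H'$ would give a $3L$-separation of $H$. This proves the claim.

**Step 2: The classes.** Color the vertices of $H'$ independently and uniformly with $2M$ colors. Let $W_a$ be the color classes, and put $q=1/(2M)\ge200\log(2p)/L$. In Case II, let $V^0,V^1$ be the two sides of $H'$. We claim that, with positive probability, the following hold for all colors $a\ne b$.

- (i) Every vertex of $H$ has a neighbor in $W_a$. Every vertex of $H'$ has one in $H'$.
- (ii) The graph $H'[W_a]$ is connected.
- (iii) In Case I, the bipartite graph of edges between $W_a$ and $W_b$ is connected. In Case II, $H'[(W_a\cap V^0)\cup(W_b\cap V^1)]$ is connected.

Each instance of (i) fails with probability at most $(1-q)^L\le(2p)^{-200}$. For the connectivity statements, we use

$$\Pr(\operatorname{comp}\ne1)\le\mathbb E\operatorname{comp}-1+2\Pr(\operatorname{comp}=0),$$

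in which the last probability is at most $(1-q)^L$. Lemma A.4 applies directly to (ii), and to (iii) in Case II.

In Case I, the graph in (iii) is the subgraph of $D$ induced by $(W_a\times\{0\})\cup(W_b\times\{1\})$. The two lifts $u,u'$ of a vertex are now selected exclusively instead of independently. They are nonadjacent, so adding $u'$ cannot increase the number of components adjacent to $u$. For any set $U$ containing neither lift, it follows that

$$\Delta=\operatorname{comp}(U+u+u')+\operatorname{comp}(U)-\operatorname{comp}(U+u)-\operatorname{comp}(U+u')\ge0.$$

Changing one pair of lifts from independent to exclusive selection lowers the conditional expectation by $q^2\Delta$. Making this change one pair at a time shows that the bound of Lemma A.4 still holds. Since $2M\le p$, a union bound proves the claim.

Fix such a coloring and keep only the $M$ smallest classes. Choose a spanning tree in each, and switch so that all tree edges are even.

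**Step 3: Merging classes with either parity.** A *gadget* consists of two kept classes $W,W'$, an edge between them, and a path of the opposite parity between them. The path has at most two interior vertices, which lie outside $W\cup W'$.

We claim that any four classes contain the two classes of a gadget whose interior vertices avoid $Z$, provided that $Z$ is disjoint from the four classes and $|Z|\le K$. The claim is unaffected by switching one of these classes as a whole, or a vertex outside them.

Suppose that the claim fails. Then, for each two of the four classes, all the short paths just described that avoid $Z$ have the same parity, including single edges. Switch so that this parity is even between the first class and each of the others. Paths through one vertex of the first class show that it is then even for all pairs.

By (i), any other vertex outside $Z$ has edges to all four classes. These edges must all have the same parity, so we can switch the vertex to make them even. Since $H$ is $K$-frustrated, $H-Z$ still has an odd edge $uv$. Two of the four classes, say $W$ and $W'$, contain neither $u$ nor $v$. Joining $u$ to $W$ and $v$ to $W'$ gives an odd path, a contradiction.

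Now build $\lfloor M/4\rfloor$ gadgets in turn. At each stage, let $Z$ consist of the earlier interior vertices, and use four classes that avoid $Z$ and belong to no earlier gadget. This is possible because each gadget excludes at most four classes. A new gadget can meet earlier ones only in its own interior vertices, so it meets at most two of them. Greedy 3-coloring therefore gives $h\ge\lfloor M/4\rfloor/3$ pairwise disjoint gadgets. Rename their classes $W_a,W_a'$ for $a=1,\dots,h$.

In gadget $a$, join the two class trees by either the edge or the path, choosing independently with equal probabilities. Let $V_a$ be the vertex set of the resulting tree. For $i\in V_a$, put $s_i=1$ if the tree path from $W_a$ to $i$ is even, and $s_i=-1$ otherwise. Then $s=1$ on $W_a$, and $s$ is a uniformly random constant sign on $W_a'$.

Fix an allowed sign $\sigma_{ij}$ for every edge of $H$. On tree edges, use the sign of the signed edge in the tree. Between different gadgets, fix the signs before the random choices. Call a pair $a<b$ *mixed* if $\sigma_{ij}s_is_j$ takes both values on the edges between $V_a$ and $V_b$. Comparing one edge between $W_a$ and $W_b$ with one between $W'_a$ and $W_b$ shows that each pair is mixed with probability at least $1/2$. Fix an outcome with at most $h(h-1)/4$ unmixed pairs.

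**Step 4: A matrix of low rank on the merged classes.** For each unmixed pair, require $Q_{ab}$ to equal the common value of $\sigma_{ij}s_is_j$. Taking a large diagonal shows that these equations have a positive semidefinite $h\times h$ solution.

A system of $N$ linear equations with a positive semidefinite solution has one whose rank $r$ satisfies $r(r+1)/2\le N$ (Barvinok, 1995; Pataki, 1998). So there is a solution $Q\succeq0$ of rank at most $h/\sqrt2$, and its nullity $n$ is at least $h/4$. Let the columns of $G\in\mathbb R^{h\times n}$ be a basis of its kernel.

Put $O=V(H)\setminus\bigcup_aV_a$. Let $X_0\in\mathbb R^{V(H)\times h}$ have the row $s_ie_a^\top$ for $i\in V_a$, and zero rows on $O$. The matrix

$$
\Omega_0=\sum_{ij\text{ in the }h\text{ trees}}(s_ie_i-s_je_j)(s_ie_i-s_je_j)^\top+\sum_{w\in O}e_we_w^\top
$$

belongs to $\mathcal C(H)$, and its kernel is the column space of $X_0$.

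By (i), the map $E\mapsto X_0^\top EX_0$ sends $\mathcal L_H$ onto the symmetric $h\times h$ matrices. Moreover, there is an $E\in\mathcal L_H$ with $X_0^\top EX_0=Q$ and $\operatorname{sign}E_{ij}=\sigma_{ij}$ on every edge. Indeed, a mixed pair can be given any value, an unmixed pair can be given any value of its sign, and the diagonal of $E$ is unrestricted.

**Step 5: Rigidity.** Let $X_*$ agree with $X_0$ outside $O$ and with $-EX_0$ on $O$. We claim that $E$ can be chosen so that $X_*$ is rigid. The argument is related to the rigid partitions of Krivelevich et al. (2023).

The entries of $E$ on edges leaving $O$ do not affect $X_0^\top EX_0$. By (i), varying their magnitudes moves the rows of $X_*$ on $O$ through an open set. Rigidity is the nonvanishing of some minor, so it suffices to find one choice of these rows that gives a rigid matrix $X$.

In Case I, choose the rows arbitrarily. In Case II, the discarded classes contain more than $4L^2$ vertices, and at most $L$ of these are interior vertices of gadgets. So we can choose distinct vertices $w_{ab}\in O\cap V(H')$ for $a<b$. Give them the rows $(e_a+e_b)^\top$, and choose the other rows arbitrarily.

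Suppose that $x_i\cdot y_j+x_j\cdot y_i=0$ on the diagonal and on all edges. Then $y_i(a)=0$ for $i\in W_a$. Also $y_i(b)=-y_j(a)$ for adjacent $i\in W_a$ and $j\in W_b$.

In Case I, property (iii) gives $y_i(b)=t_{ab}$ for all $i\in W_a$, where $t_{ab}=-t_{ba}$.

In Case II, property (iii) gives $y_i(b)=t_{ab}$ on $W_a\cap V^0$ and $y_i(b)=-t_{ba}$ on $W_a\cap V^1$. Let $w=w_{ab}$. Its edges in $H'$ to $W_a$ and $W_b$ give $y_w(a)+y_w(b)=\pm(t_{ab}+t_{ba})$. The diagonal equation at $w$ makes the left side zero. So the conclusion of Case I holds here too.

In both cases, $Y-XT$ vanishes on $\bigcup_aW_a$ for the skew-symmetric matrix $T=(t_{ab})$, and it satisfies the same equations as $Y$. Every other vertex has a neighbor in each $W_a$, so its row of $Y-XT$ also vanishes. Hence $X$ is rigid, which proves the claim.

**Step 6: Perturbation.** We use a transversality argument of the kind introduced by Colin de Verdière (1998). Choose $P$ so that $[X_0\ P]$ is invertible. Then $P^\top\Omega_0P\succ0$. For $E'\in\mathcal L_H$, put $R=P^\top(\Omega_0+tE')P$. In the basis $[X_0\ P]$, the Schur complement of $R$ in $\Omega_0+tE'$ is $t$ times

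$$
X_0^\top E'X_0-t\,X_0^\top E'PR^{-1}P^\top E'X_0. \tag{5}
$$

At $(t,E')=(0,E)$, expression (5) equals $Q$, and its derivative in $E'$ is surjective. The implicit function theorem gives a smooth curve $E(t)$, with $E(0)=E$, along which (5) equals $Q$.

For small $t>0$, the matrix $\Omega(t)=\Omega_0+tE(t)$ is therefore positive semidefinite, and it has the sign $\sigma_{ij}$ on every edge. Its kernel is the column space of

$$X(t)=\big(X_0-tPR^{-1}P^\top E(t)X_0\big)G.$$

For $w\in O$, row $w$ of the equation $\Omega(t)X(t)=0$ reads $X(t)_w=-t\,(E(t)X(t))_w$. After the rows in $O$ are divided by $t$, the matrix $X(t)$ thus converges to the rigid matrix $X_*G$ as $t\to0$. So $X(t)$ is rigid for small $t>0$. Lemma A.3 gives an obstruction of order $n\ge h/4\ge\lfloor M/4\rfloor/12$. ∎

### A.5 Proofs of Theorem 4.1 and the Corollaries

*Proof of Theorem 4.1.* The upper bound was proved in Appendix A.1. If the left side of (2) is less than one, there is nothing more to prove. Otherwise, put $K=\lfloor(\beta-1)/8\rfloor$. For a sufficiently small absolute constant $c$, Proposition 4.4 gives a $K$-nucleus. Proposition 4.5 or 4.6, according to which term attains the maximum, then gives an obstruction $\Omega$ whose order $n_0$ is at least the left side of (2).

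Pad $\Omega$ with zeros and take $\Theta=I+t\Omega$. As $t\to\infty$, the covariance on the vertices of the obstruction converges to the orthogonal projector onto its kernel. On these vertices, $n_0$ observations converge in distribution to a random basis of that kernel. All such bases lie in an open set of data matrices for which the MLE does not exist. The probability of nonexistence therefore tends to one. By Lemma 2.1, nonexistence persists when observations are discarded. ∎

*Proof of Corollary 4.2.* The lower bound follows from Proposition 4.5 when $\varphi\ge480$, and from $\operatorname{mlt}\ge1$ otherwise. Proposition 4.4 with $K=\varphi+1$ gives $\beta\le8(\varphi+1)$. The remaining statements follow from (2). ∎

*Proof of Corollary 4.3.* If there is no such cycle, the signed support of every $\Omega\in\mathcal C(\Gamma)$ is balanced. The argument for (R1) in Appendix A.1, with $Z=\emptyset$, uses only two columns and gives $\operatorname{mlt}(\Gamma)\le2$.

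Conversely, an odd cycle of length at least four satisfies Lemma A.2 with $n=2$. An odd triangle can be switched so that its three edges allow positive entries. Then $vv^\top$, for any positive $v\in\mathbb R^3$, is an obstruction of order two. ∎
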